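# The periodic inclusion with the fastest converging resolvent expansion in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace substitution expands the resolvent of a two-phase composite in a series whose rate of convergence depends on the geometry only through a spectral interval $[z^-,z^+]$. We ask which geometry makes this interval narrowest. We treat planar conducting composites with one simply connected Lipschitz inclusion, of volume fraction $f$, in each cell of a given lattice. The fields are cell-periodic, the interval must serve for both prescribed average field and prescribed average current, and the trivial eigenvalues $0$ and $1$ are removed. For every lattice and every $0<f<1$ we prove that the interval contains $[(1-f)/2,(1+f)/2]$, with equality exactly for the isotropic Vigdergauz inclusion. Within this class that inclusion is therefore, up to translation, the unique minimizer of the spectral radius of the periodic Neumann–Poincaré operator, and the minimum is $f/2$. We also find the narrowest interval when the depolarization tensor is prescribed.

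**Keywords:** Resolvent, Subspace Substitution, Vigdergauz Microstructure, Neumann–Poincaré Operator, Extension Operators.

**MSC codes:** 35B27, 35P15, 35R35, 47A10, 65F10

## 1. Introduction

We ask what shape an inclusion should have if the resolvent

$$\mathbf R(z)=[z\mathbf I-\mathbf\Gamma\mathbf Q\mathbf\Gamma]^{-1}\tag{1.1}$$

of a periodic composite is to have the most rapidly converging expansion. The setting is as follows.

- $\Lambda\subset\mathbb R^2$ is a lattice, and $Y=\mathbb R^2/\Lambda$.
- An *inclusion* is a bounded, simply connected Lipschitz domain $\Omega$ whose closure is disjoint from its translates by nonzero vectors of $\Lambda$. Its indicator function is $\chi$ and its volume fraction is $f=|\Omega|/|Y|$. The matrix $D=Y\setminus\overline\Omega$ is connected, as is its lift to the plane.
- $\mathbf Q$ is multiplication by $\chi$ on square integrable periodic vector fields.
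- $\mathbf\Gamma$ is the orthogonal projection onto the space $\mathcal E$ of gradients of periodic potentials. $\mathbf\Gamma'$ is the orthogonal projection onto the space $\mathcal E'$ spanned by $\mathcal E$ and the constant fields.

Let the inclusion have conductivity $\sigma$ and the matrix conductivity $1$, and put $z=1/(1-\sigma)$. Prescribing the average electric field leads to the resolvent of $\mathbf A=\mathbf\Gamma\mathbf Q\mathbf\Gamma$ on $\mathcal E$. Prescribing the average current leads to that of $\mathbf A'=\mathbf\Gamma'\mathbf Q\mathbf\Gamma'$ on $\mathcal E'$.

Fields that vanish in one phase are eigenfields with eigenvalue $0$ or $1$, whatever the geometry. We *reduce* each operator by restricting it to the orthogonal complement of these fields. This loses little, because

$$z(z-1)\mathbf R(z)=(z-1)\mathbf I+\mathbf A+\mathbf R(z)\mathbf A(\mathbf A-\mathbf I),\tag{1.2}$$

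and $\mathbf A(\mathbf A-\mathbf I)$ maps every source into the reduced space. The same holds for $\mathbf A'$. Let $[z^-,z^+]$ be the smallest interval containing both reduced spectra.

Milton [1, 2] uses subspace substitution to expand such resolvents in powers of

$$v=\frac{\sqrt{\underline\sigma}-1}{\sqrt{\underline\sigma}+1},\qquad \underline\sigma=\frac{z-z^-}{z-z^+}.\tag{1.3}$$

The map $z\mapsto v$ takes the complement of $[z^-,z^+]$ in the Riemann sphere conformally onto the unit disk. Hence $|v|$ is the rate of convergence, in norm, of the slower of the two reduced expansions. Special sources may converge faster. In [1] the interval is given, and here we optimize it.

Define the depolarization tensor $\mathbf N$ of the inclusion by

$$e\cdot\mathbf Ne=\|\mathbf\Gamma\chi e\|^2/|\Omega|,\qquad e\in\mathbb R^2.\tag{1.4}$$

Parseval's identity gives $\operatorname{Tr}\mathbf N=1-f$. For each $\Lambda$ and $f$ there is an inclusion $\Omega_*$ in which $\mathbf\Gamma\chi e=\frac12(1-f)e$ for every $e$. Such shapes were discovered by Vigdergauz [3], analyzed by Grabovsky and Kohn [4], and constructed for all lattices by Liu, James and Leo [5].

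**Theorem.** *Fix a lattice $\Lambda\subset\mathbb R^2$ and $0<f<1$, and consider inclusions of volume fraction $f$.*

*(a) Every inclusion has $z^-\le(1-f)/2$ and $z^+\ge(1+f)/2$.*

*(b) For $\Omega_*$ both are equalities. The eigenvalue $(1-f)/2$ of $\mathbf A$ has multiplicity two, and its eigenfields are uniform in $\Omega_*$.*

*(c) If either is an equality, then the inclusion is a translate of $\Omega_*$.*

*(d) Let $\mathbf N$ be symmetric and positive definite, with trace $1-f$ and least eigenvalue $n_1$. Every inclusion with depolarization tensor $\mathbf N$ has $[z^-,z^+]\supseteq[n_1,1-n_1]$, and some convex inclusion with this tensor gives equality.*

The core of (b) is a sharp extension inequality: every $u\in H^1(\Omega_*)$ has a periodic extension $\tilde u$ with

$$\int_Y|\nabla\tilde u|^2\le\frac{2}{1-f}\int_{\Omega_*}|\nabla u|^2.\tag{1.5}$$

Every other shape of the same area needs a larger constant.

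On densities of mean zero, the periodic Neumann–Poincaré operator is equivalent, up to sign, to the reduced $\frac12\mathbf I-\mathbf A$ (see [7, 8]). Its spectral radius is thus at least $f/2$, with equality only for translates of $\Omega_*$.

Enclosures of the spectrum for separated inclusions go back to Bruno [6], and were developed in [7, 8]. For disks of radius $a$ in disjoint concentric shells of radius $b$, separation of variables in the shells encloses the reduced spectrum in $|2z-1|\le a^2/b^2$. This reaches the value $f$ only if the shells fill the plane, as they do in the Hashin–Shtrikman assemblage [9] with its infinitely many disks per cell.

For one inclusion in free space, Colbrook and Sadeghi [10] recently proved that the ball minimizes the upper edge of the Neumann–Poincaré spectrum. There the spectrum of the candidate is explicit, and the work lies in the bound and its equality case. On a torus the bound (a) is elementary, and (c) reduces to uniqueness for an obstacle problem. The difficulty is (b). The known extremal properties of $\Omega_*$ concern uniform loadings [3, 4, 5], which excite a single eigenvalue. We must show that none of the other resonances lies beyond it, even as $f\to1$ and the inclusions nearly touch. We are not aware of an earlier result of this kind.

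## 2. The Vigdergauz inclusion and its potential

Put

$$\lambda=\frac{1-f}{2},\qquad \beta=\frac{2f}{1-f},\qquad \psi(x)=\tfrac12\operatorname{dist}(x,\Lambda)^2,\tag{2.1}$$

so that $2+\beta=1/\lambda$. Theorem 1 and equation (2-6) of [5], with signs reversed, provide a periodic $w\in W^{2,\infty}$ such that

$$w\le\psi,\qquad \Delta w\ge-\beta,\qquad \Delta w=-\beta\ \text{ where } w<\psi.\tag{2.2}$$

The properties we need follow by standard arguments. The contact set $\{w=\psi\}$ is not empty, since $\int_Y\Delta w=0$. If $w_1$ is continuous and periodic, with $w_1\le\psi$ and $\Delta w_1\ge-\beta$, then $w_1-w$ is subharmonic off the contact set and nonpositive on it. So $w_1\le w$. In particular (2.2) has only one solution.

Because $|x|^2/2-\psi$ is convex, this comparison applies to $w_1=\frac12[w(x+h)+w(x-h)-|h|^2]$ for every $h$. It shows that $|x|^2/2-w$ is convex, that is,

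$$\mathbf H:=\nabla\nabla w\le\mathbf I.\tag{2.3}$$

The zero set $K$ of the nonnegative convex function $|x|^2/2-w$ is compact and convex. The contact set is the union of the sets $K+\omega$, $\omega\in\Lambda$. These are disjoint, because $\nabla w=x-\omega$ on $K+\omega$. From $\int_Y\Delta w=0$ we get $|K|=f|Y|$. We define $\Omega_*$ to be the interior of $K$. With $\Omega=\Omega_*$ we then have

$$\Delta w=(\chi-f)/\lambda,\qquad \mathbf\Gamma\chi e=\lambda\mathbf He,\qquad \mathbf H=\mathbf I\ \text{ in }\Omega.\tag{2.4}$$

The periodic Lipschitz map $X=\nabla w$ equals $x$ on $\overline\Omega$ and is harmonic in $D$. Applying the maximum principle to each $e\cdot X$, and using the convexity of $\Omega$, gives

$$X(Y)\subset\overline\Omega.\tag{2.5}$$

In $D$ the eigenvalues of $\mathbf H$ sum to $-\beta$ and are at most $1$. Hence

$$-(1+\beta)\le\det\mathbf H\le\beta^2/4\quad\text{in }D.\tag{2.6}$$

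Finally, for every smooth function $\varphi$,

$$\int_Y\varphi(X)\det\mathbf H=0.\tag{2.7}$$

Indeed, if $\varphi=\partial_1G$, the integrand is the Jacobian of the periodic pair $(G(X),X_2)$. Taking $\varphi=1$ gives $\int_D\det\mathbf H=-|\Omega|$. Since $\det\mathbf H$ is real analytic on the connected set $D$, it is nonzero almost everywhere.

## 3. Some elementary bounds on the spectrum

In this section $\Omega$ is any inclusion. For $u\in H^1(\Omega)$ let

$$W_{\rm in}(u)=\int_\Omega|\nabla u|^2,\qquad W_{\rm out}(u)=\min\Big\{\int_D|E|^2:\ E\in\mathcal E,\ E=\nabla u\text{ in }\Omega\Big\}.\tag{3.1}$$

Define $W'_{\rm out}(u)\le W_{\rm out}(u)$ in the same way, using $\mathcal E'$. Both depend only on the trace of $u$, and both are continuous on $H^1(\Omega)$.

In either space, the fields vanishing in $D$ are the gradients of functions in $H^1_0(\Omega)$. A field is orthogonal to these exactly when its potential $u$ is harmonic in $\Omega$. It is orthogonal to the fields vanishing in $\Omega$ exactly when it is the minimizer for $u$. Taking Rayleigh quotients therefore gives

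$$z^-=\inf_u\frac{W_{\rm in}}{W_{\rm in}+W_{\rm out}},\qquad z^+=\sup_u\frac{W_{\rm in}}{W_{\rm in}+W'_{\rm out}},\tag{3.2}$$

where $u$ runs over the nonconstant harmonic functions in $H^1(\Omega)$.

The endpoints are linked by Keller's duality [11]. Let $u^*$ be the harmonic conjugate of $u$, and let $E\in\mathcal E'$ and $F\in\mathcal E$ be the minimizers for $u$ and $u^*$. The rotated field $E^\perp$ is divergence free, hence orthogonal to $F$, and it equals $F$ in $\Omega$. Thus

$$W_{\rm in}(u)=-\int_DE^\perp\cdot F\le\big[W'_{\rm out}(u)\,W_{\rm out}(u^*)\big]^{1/2}.$$

Since $W_{\rm in}(u^*)=W_{\rm in}(u)$, it follows from (3.2) that

$$z^+\le1-z^-.\tag{3.3}$$

Now let $e$ be a unit vector, and let $E\in\mathcal E$ be the minimizer for $u=e\cdot x$. Then $|\Omega|=(\chi e,E)=(\mathbf\Gamma\chi e,E)$. By the Cauchy–Schwarz inequality,

$$z^-\le|\Omega|/\|E\|^2\le e\cdot\mathbf Ne.\tag{3.4}$$

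For the other endpoint take $E=\mathbf\Gamma'\chi e=\mathbf\Gamma\chi e+fe$. This lies in the reduced space, since $\chi e$ is orthogonal both to fields vanishing in $\Omega$ and to gradients of functions in $H^1_0(\Omega)$. We have

$$|\Omega|(e\cdot\mathbf Ne+f)=\|E\|^2=(\chi e,\chi E)\le|\Omega|^{1/2}\|\chi E\|,$$

and so

$$z^+\ge\|\chi E\|^2/\|E\|^2\ge e\cdot\mathbf Ne+f.\tag{3.5}$$

As $\operatorname{Tr}\mathbf N=1-f$, these bounds give $z^-\le n_1\le\lambda$ and $z^+\ge1-n_1\geq 1-\lambda$. This proves (a) and the first assertion of (d).

If $z^-=\lambda$, then (3.3) forces $z^+=1-\lambda$. If $z^+=1-\lambda$, then $\mathbf N=\lambda\mathbf I$ and equality holds in (3.5) for every $e$, so that $\chi E$ is a multiple of $\chi e$. Either equality in (a) therefore implies

$$\mathbf\Gamma\chi e=\lambda e\quad\text{in }\Omega,\ \text{ for all }e.\tag{3.6}$$

## 4. The idea behind the estimate

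To prove (b) we must extend every harmonic function out of $\Omega_*$ at a small cost in energy. For a disk in the whole plane one composes with inversion in the circle. Ahlfors [12] treated other plane domains by replacing the inversion with a quasiconformal reflection.

On the torus there is no such reflection, since $D$ is not simply connected. The map $X$ is a natural substitute. It fixes $\Omega_*$ and folds the matrix back into $\overline{\Omega_*}$. Moreover, when $u$ is linear, (2.4) shows that $u\circ X$ is exactly the potential of an eigenfield with eigenvalue $\lambda$.

We therefore try $\tilde u=u\circ X$ for every $u$. Because $X$ is not one-to-one on $D$, we do not estimate its distortion pointwise. Instead we compute the energy of $\tilde u$ exactly. The slack in (1.5) turns out to be the integral of $|\nabla\nabla u|^2$ against a weight $\Theta$ that does not depend on $u$. The sign of $\Theta(p)$ is then settled by counting the critical points of $w-p\cdot x$.

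## 5. Finding the narrowest interval

In Sections 5.1–5.3 we take $\Omega=\Omega_*$.

### 5.1 An identity for the energy of the extension

Let $u$ be real and harmonic on a convex neighborhood of $\overline\Omega$. By (2.5) we may define $\tilde u=u\circ X$ and $a=(\nabla u)\circ X$. Then $\nabla\tilde u=\mathbf Ha$, and the Cayley–Hamilton theorem gives

$$|\mathbf Ha|^2=\Delta w\;a\cdot\mathbf Ha-|a|^2\det\mathbf H.$$

The last term integrates to zero by (2.7). Substituting $\Delta w=\chi/\lambda-\beta$, we obtain

$$\int_Y|\nabla\tilde u|^2=\frac1\lambda W_{\rm in}(u)-\beta\int_Ya\cdot\mathbf Ha.\tag{5.1}$$

The function $(\partial_1u-i\partial_2u)^2/2$ is holomorphic. Write a primitive of it as $F_1-iF_2$. The vector field $F=(F_1,F_2)$ then has gradient $\nabla u\otimes\nabla u-\frac12|\nabla u|^2\mathbf I$, and so

$$\nabla\cdot(F\circ X)=a\cdot\mathbf Ha-\tfrac12|a|^2\Delta w.$$

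As $F\circ X$ is periodic, (5.1) becomes

$$\int_Y|\nabla\tilde u|^2=\frac1\lambda W_{\rm in}(u)-\frac\beta2\int_Y\Delta w\,|\nabla u|^2(X).\tag{5.2}$$

Introduce the locally integrable function

$$\Theta(p)=\frac1{2\pi}\int_Y\Delta w(x)\,\log|X(x)-p|\,dx,\qquad p\in\mathbb R^2.\tag{5.3}$$

By Fubini's theorem, every $\varphi\in C_c^\infty(\mathbb R^2)$ satisfies

$$\int_Y\Delta w\;\varphi(X)=\int_{\mathbb R^2}\Theta\,\Delta\varphi.\tag{5.4}$$

Since $\det\mathbf H\ne0$ almost everywhere, the change of variables formula shows that $\Delta\Theta$ is the integrable function

$$\Delta\Theta(p)=2\,\mathbf 1_\Omega(p)-\beta m(p),\qquad m(p)=\sum_{x\in D,\ X(x)=p}\frac1{|\det\mathbf H(x)|}.\tag{5.5}$$

### 5.2 The sign of the weight when there is no local maximum

Call $p$ *regular* if $p\notin\partial\Omega$ and $p$ is a regular value of $X$ on $D$. By Sard's theorem almost every $p$ is regular. For such $p$, the function $g=w-p\cdot x$ has finitely many critical points in $Y$, all nondegenerate and none on $\partial\Omega$. We claim that

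$$\Theta(p)\ge0\quad\text{if } p\text{ is regular and } g\text{ has no local maximum}.\tag{5.6}$$

Mollify $w$ with a radial kernel of small support. This does not change $\nabla w$ near the critical points, where it is harmonic, and it creates no new critical points. The integrals (5.3) converge by dominated convergence as the support shrinks. It therefore suffices to prove (5.6) for a smooth periodic $w$, with $g$ having only nondegenerate critical points.

Let $\nu=\nabla g/|\nabla g|$. The periodic field $\nabla g\,\log|\nabla g|$ tends to zero at the critical points, and its divergence is $\Delta w\log|\nabla g|+\nu\cdot\mathbf H\nu$. Using also $\int_Y\Delta w=0$, we find

$$2\pi\Theta(p)=\int_Y(\Delta w-\nu\cdot\mathbf H\nu)=\int_Y|\nabla g|\;\nabla\cdot\nu.\tag{5.7}$$

The middle integral is continuous at $p$, by dominated convergence, and the hypotheses on $g$ persist under small changes of $p$. So we may assume that $p$ is a nonzero real multiple of a vector of the dual lattice. Then $p\cdot\Lambda=\tau\mathbb Z$ for some $\tau>0$, and $g$ is a smooth map from $Y$ to $\mathbb R/\tau\mathbb Z$. The coarea formula gives

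$$2\pi\Theta(p)=\int_0^\tau dt\int_{\{g=t\}}\nabla\cdot\nu\;ds.\tag{5.8}$$

For all but finitely many $t$, the level set consists of finitely many smooth simple closed curves, and $\nabla\cdot\nu$ is their signed curvature. There are two kinds of curve.

A contractible curve lifts to a Jordan curve in the plane on which $g$ is constant. If $\nu$ pointed inward, $g$ would have a local maximum inside. Hence $\nu$ points outward, and the curve contributes $2\pi$.

A noncontractible curve contributes zero. To see this, identify the plane with $\mathbb C$. One circuit lifts to an arc whose endpoints differ by some $\omega\in\Lambda\setminus\{0\}$. The map $\zeta\mapsto\exp(2\pi i\zeta/\omega)$ takes this arc to a Jordan curve winding once positively about the origin, whose tangent therefore turns through $2\pi$. The argument of the derivative of the exponential already increases by $2\pi$ along the arc. So the tangent of the original curve has no net turning.

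This proves (5.6). If $p\notin\overline\Omega$, then $g$ has no critical points at all, by (2.5). The argument then applies to both $g$ and $-g$, so that

$$\Theta=0\quad\text{outside }\overline\Omega.\tag{5.9}$$

### 5.3 The sign of the weight in general

Let $p\in\Omega$ be regular, and suppose that $g$ does have a local maximum. The only critical point in $\Omega$ is the minimum at $x=p$. There are no minima in $D$, where $\Delta g<0$. The indices of the zeros of $\nabla g$ on the torus sum to zero, so the number of saddles exceeds the number of maxima by one. Thus $D$ contains at least one maximum and at least two saddles. By (2.6),

$$\beta m(p)\ge\frac4\beta+\frac{2\beta}{1+\beta}=2+\frac4\beta-\frac2{1+\beta}>2.\tag{5.10}$$

In view of (5.5), this says that $\Delta\Theta(p)<0$. Combining it with (5.6) and (5.9), we conclude that $\Delta\Theta<0$ almost everywhere on the set $\{\Theta<0\}$.

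Kato's inequality [13] states that if $h$ and $\Delta h$ are locally integrable, then $\Delta\max(h,0)\ge\mathbf 1_{\{h>0\}}\Delta h$ as distributions. Take $h=-\Theta$. Then $\max(-\Theta,0)$ is subharmonic and has compact support, so it vanishes. Hence

$$\Theta\ge0\quad\text{almost everywhere}.\tag{5.11}$$

We also need that $\Theta$ is not zero almost everywhere. The maximum of $w$ is positive, while the only possible critical point of $w$ in $\overline\Omega$ is the origin, with value $0$. So the maximum is attained in $D$, at a point where $\det\mathbf H\ge0$. Nearby there is an open set on which either $\det\mathbf H>0$ or $-\beta/2<\det\mathbf H<0$. Almost everywhere on its open image under $X$ we have $\beta m>2$, by (5.10) in the first case and directly from (5.5) in the second. Thus $\Delta\Theta\not\equiv0$.

### 5.4 The spectrum of the Vigdergauz inclusion, and uniqueness

In (5.4) choose $\varphi$ equal to $|\nabla u|^2$ near $\overline{\Omega_*}$, so that $\Delta\varphi=2|\nabla\nabla u|^2$ there. Then (5.2) and (5.9) give

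$$W_{\rm in}(u)+W_{\rm out}(u)\le\frac1\lambda W_{\rm in}(u)-\beta\int_{\Omega_*}\Theta\,|\nabla\nabla u|^2.\tag{5.12}$$

Any harmonic $u\in H^1(\Omega_*)$ is the limit in $H^1$ of its dilations about an interior point, and these are harmonic near $\overline{\Omega_*}$. By (5.11) and Fatou's lemma, (5.12) holds for all such $u$.

Now (3.2) gives $z^-\ge\lambda$, and (3.3) gives $z^+\le1-\lambda$. If $u$ attains the quotient $\lambda$, then $\nabla\nabla u$ vanishes on a set of positive measure, so $u$ is affine. Conversely, every nonconstant affine $u$ attains it, by (3.4) with $\mathbf N=\lambda\mathbf I$. This proves (b).

Dirichlet's principle extends the resulting bound to all $u\in H^1(\Omega_*)$:

$$W_{\rm out}(u)\le\frac{1-\lambda}{\lambda}\,W_{\rm in}(u).\tag{5.13}$$

This is (1.5).

To prove (c), let $\Omega$ be an inclusion satisfying (3.6), and let $w_1$ be a periodic solution of $\Delta w_1=(\chi-f)/\lambda$. Then $w_1\in C^1$, and $\nabla\nabla w_1=\mathbf I$ in $\Omega$. After a translation and the addition of a constant, $w_1=|x|^2/2$ in $\Omega$. With $\zeta=x_1+ix_2$, the function

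$$S=(1-f)(\partial_1w_1-i\partial_2w_1)+f\bar\zeta\tag{5.14}$$

is holomorphic in the matrix, continuous up to $\partial\Omega$, and equal to $\bar\zeta$ there.

Sakai's theorem [14] says that a boundary carrying such a function is, near each nonisolated point, one of the following: a regular analytic arc, part of such an arc with the domain on both sides, two tangent analytic arcs, or a cusp. For a Lipschitz domain only the first is possible. So $S$ continues analytically across $\partial\Omega$, and $|S'|=1$ on it.

Since $S'$ is periodic, the maximum principle gives $|S'|\le1$ in $D$. The eigenvalues of $\nabla\nabla w_1$ in $D$ are $(-f\pm|S'|)/(1-f)$, and so are at most $1$. Hence $|x|^2/2-w_1$ is convex. It vanishes on an open set, so it is nonnegative. By periodicity $w_1\le\psi$, with equality on $\overline\Omega$. Thus $w_1$ solves (2.2), and therefore $w_1=w$. Comparing Laplacians shows that the inclusions coincide, which proves (c).

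### 5.5 What if the depolarization tensor is prescribed?

Let $\mathbf N$ be as in (d). Since $\det(\mathbf N^{-1}-\mathbf I)=1+f/\det\mathbf N>1$, there are $\lambda_0\in(0,\frac12)$ and a symmetric positive definite $\mathbf T$ with $\det\mathbf T=1$ such that

$$\mathbf N^{-1}-\mathbf I=\frac{1-\lambda_0}{\lambda_0}\,\mathbf T^2.\tag{5.15}$$

Put $\mathbf C=(1-\lambda_0)\mathbf T+\lambda_0\mathbf T^{-1}=\lambda_0\mathbf T^{-1}\mathbf N^{-1}$. Let $\Omega_0$ be the inclusion of Section 2 for the lattice $\mathbf C^{-1}\Lambda$ and the volume fraction $f_0=1-2\lambda_0$, and let $X$ and $\mathbf H$ refer to it. Define

$$y=\lambda_0(x-X),\qquad \Phi=\mathbf T(x-y)+\mathbf T^{-1}y.\tag{5.16}$$

Then $\Phi=\mathbf Tx$ on $\Omega_0$, and $\Phi(x+\omega)=\Phi(x)+\mathbf C\omega$ for each $\omega\in\mathbf C^{-1}\Lambda$.

The matrix $\mathbf M=\nabla y=\lambda_0(\mathbf I-\mathbf H)$ is positive semidefinite. It vanishes in the inclusions and has trace $1$ outside them, so $0\le\mathbf M\le\mathbf I$. Consequently the increments between any two points satisfy $\delta y\cdot(\delta x-\delta y)\ge0$, and

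$$|\delta\Phi|^2\ge|\mathbf T(\delta x-\delta y)|^2+|\mathbf T^{-1}\delta y|^2.$$

Thus $\Phi$ is a bi-Lipschitz homeomorphism of the plane, and $\Omega=\mathbf T\Omega_0$ is a convex inclusion for $\Lambda$. Its volume fraction is $f_0/\det\mathbf C$. This equals $f$, because $\det\mathbf C=\lambda_0^2/\det\mathbf N$ and (5.15) gives $f/\det\mathbf N=f_0/\lambda_0^2$.

Outside the inclusions we have $\mathbf I-\mathbf M=\operatorname{cof}\mathbf M$, and also $\mathbf T^{-1}=\operatorname{cof}\mathbf T$. So there $\nabla\Phi=\mathbf B+\operatorname{cof}\mathbf B$ with $\mathbf B=\mathbf T(\mathbf I-\mathbf M)$, which is a multiple of a rotation. Hence $\Phi$ is conformal in the matrix and preserves $W_{\rm out}$. Applying (5.13) to $u\circ\mathbf T$ on $\Omega_0$ and using (5.15), we get

$$W_{\rm in}(u)+W_{\rm out}(u)\le\int_\Omega\nabla u\cdot\mathbf N^{-1}\nabla u,\qquad u\in H^1(\Omega).\tag{5.17}$$

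So $z^-\ge n_1$, and $z^+\le1-n_1$ by (3.3).

It remains to identify the depolarization tensor $\mathbf N_\Omega$ of $\Omega$. Let $E\in\mathcal E$ be the minimizer for $u=\mathbf Ne\cdot x$. By (5.17),

$$|\Omega|\,e\cdot\mathbf Ne=(\mathbf\Gamma\chi e,E)\le|\Omega|\,(e\cdot\mathbf N_\Omega e)^{1/2}(e\cdot\mathbf Ne)^{1/2}.$$

Thus $\mathbf N_\Omega\ge\mathbf N$. Their traces agree, so they are equal. This completes the proof of (d).

### 5.6 The best rate of convergence

For $\Omega_*$, substituting $z=1/(1-\sigma)$ in (1.3) gives $\underline\sigma=1/\sigma_*$, where

$$\sigma_*=\frac{(1+f)\sigma+(1-f)}{(1-f)\sigma+(1+f)}\tag{5.18}$$

is the Hashin–Shtrikman conductivity. For $z$ outside $[\lambda,1-\lambda]$ the rate of convergence is therefore

$$\mu_*=\left|\frac{\sqrt{\sigma_*}-1}{\sqrt{\sigma_*}+1}\right|.\tag{5.19}$$

This is the rate of the Eyre–Milton scheme [15], with the conductivity of the inclusion replaced by $\sigma_*$.

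Any other shape of the same area has a strictly larger interval. Write $v$ for its map (1.3) and $v_*$ for that of $\Omega_*$. Then $v_*\circ v^{-1}$ maps the unit disk into itself, fixes the origin, and is not onto. By Schwarz's lemma, $|v|>\mu_*$ at every $\sigma\ne1$ for which $z$ lies outside the larger interval.

For insulating inclusions, $\mu_*=f/(1+\sqrt{1-f^2})$. The benchmark in [2] is a square array of squares with $f=1/4$, whose effective conductivity has the branch cut $z\in[1/4,3/4]$ [16]. At $\sigma=0$ its rate is thus at least $2-\sqrt3\approx0.268$. The Vigdergauz inclusion of the same area has the interval $[3/8,5/8]$ and the rate $4-\sqrt{15}\approx0.127$.

## 6. Conclusion

Among planar composites with one simply connected Lipschitz inclusion per cell, the Vigdergauz microstructure has the narrowest spectral interval at every volume fraction and on every lattice. It therefore has the fastest subspace substitution expansion, and the optimal rate (5.19) does not depend on the lattice.

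The results concern cell-periodic fields in the continuum. We make no claim about Bloch waves or about pixel discretizations. In dimension $d\ge3$, the argument leading to (3.4) gives $z^-\le(1-f)/d$. We do not know whether the periodic inclusions of [5] attain this bound, since the identity (5.2) and the count of critical points are both special to the plane.
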